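# AdamS under Heavy-Tailed Noise: Optimal Rates and the Exact Cost of $\beta_2$ and $\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the convergence theory of AdamS, the optimizer of Zhang, Wang and Chen (2025) that builds its denominator from the momentum and the current gradient. Their theorem gives the rate $\tilde O(T^{-1/4})$ for $(L_0,L_1)$-smooth objectives. It requires sub-Gaussian noise, a positive regularizer $\epsilon$, and $1-\beta_2=\tilde\Theta(1/T)$. We prove a bound for every $\beta_2\in(0,1)$ and $\epsilon\ge0$ that needs only a finite $p$-th noise moment, $p\in(1,2]$. With suitable hyperparameters it gives the optimal rate $R_T=T^{-(p-1)/(3p-2)}$, without logarithms and even at $\epsilon=0$.

When $p=2$ or $\epsilon\le R_T$, we also determine the cost of a smaller $\beta_2$. Once $\kappa=\sqrt{1-\beta_2}/(\epsilon+R_T)$ exceeds an absolute constant, the worst-case rate is $\Theta(R_T\sqrt\kappa)$ under the best choice of $\beta_1$ and learning rate $\eta\le1-\beta_1$. In particular, for fixed $\beta_2$ and $\epsilon=0$, the exact rate under sub-Gaussian noise is $T^{-1/8}$.

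## 1 Introduction

Optimizer states take up a large share of the memory used to train language models. AdamS (Zhang, Wang and Chen, 2025) halves the state of Adam by replacing the stored second moment with the squared momentum. It matches AdamW in their pretraining and post-training experiments.

The existing guarantee covers a narrow regime. Theorem 3.2 of that paper states that $\mathbb E\min_{t\le T}\|\nabla f(w_t)\|=\tilde O(T^{-1/4})$ under sub-Gaussian noise, with $1-\beta_1=\tilde\Theta(T^{-1/2})$ and $1-\beta_2=\tilde\Theta(T^{-1})$. It also requires $(1-\beta_1)/\eta$ to exceed a quantity that grows like $\epsilon^{-2}$. The recommended configuration, however, has $\beta_2=0.95$. Moreover, $\epsilon$ is usually tiny, and gradient noise in language modeling is often heavy-tailed.

We determine which of these restrictions come from the analysis and which come from the algorithm. Our contributions are the following.

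- **A general upper bound.** Theorem 3.2 covers all $\beta_2\in(0,1)$, all $\epsilon\ge0$ and noise of infinite variance. It has explicit constants and no logarithms.
- **Optimal rates.** AdamS attains the optimal heavy-tailed exponent without clipping or large batches. Under finite variance it attains $O((L_0\Delta\sigma^2/T)^{1/4})$ with an absolute constant, once $T$ is large (Corollary 3.3).
- **A matching lower bound.** Where $\beta_2$ and $\epsilon$ slow the tuned upper bound down, the slowdown occurs already in dimension four (Theorem 4.1). Mini-batching removes it (Corollary 3.4), whereas tuning the momentum does not.

The table shows the finite-variance case, with the problem parameters fixed.

| $1-\beta_2$ | $\epsilon$ | Previous guarantee | This paper |
|---|---|---|---|
| $\Theta(1/T)$ | fixed, positive | $\tilde O(T^{-1/4})$, sub-Gaussian noise | $O(T^{-1/4})$ |
| of order between $T^{-1}$ and $T^{-1/2}$ | any in $[0,1]$ | none | $O(T^{-1/4})$ |
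| $T^{-\alpha}$, $0<\alpha<1/2$ | $0$ | none | $\Theta(T^{-1/8-\alpha/4})$ |
| fixed, at most $1/2$ | at most a small constant | none | $\Theta(\min\{T^{-1/8},\epsilon^{-1/2}T^{-1/4}\})$ |

Section 2 describes the setting. Sections 3 and 4 state the upper and lower bounds, and the appendices contain the proofs.

### 1.1 Related Works

**Adaptive methods under relaxed smoothness.** The $(L_0,L_1)$ condition is due to J. Zhang et al. (2020a). Adam has been analyzed under generalized smoothness by Li et al. (2023), whose stopping-time argument underlies the original AdamS proof, and more recently by Jin et al. (2026). Wang et al. (2023) obtain the optimal finite-variance rate for Adam on smooth objectives. Crawshaw et al. (2022) normalize by a moving average of squared momenta. AdamS differs from these methods because its denominator contains the current squared gradient without averaging it over time. To our knowledge, the original theorem is the only previous rate for AdamS.

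**Heavy-tailed noise.** The exponent $(p-1)/(3p-2)$ is optimal in unrestricted dimension (J. Zhang et al., 2020b; Liu and Zhou, 2025; Arjevani et al., 2023, for $p=2$). It is attained by normalized SGD (Liu and Zhou, 2025; Hübler et al., 2025), by Signum and Lion (Yu et al., 2026), and by Adam with large coordinate-wise regularizers (Kim and Fan, 2026). Our upper bound uses the momentum-error expansion of Cutkosky and Mehta (2020). It also uses the usual Cauchy–Schwarz passage from preconditioned to plain gradient norms.

**Algorithm-specific lower bounds.** Reddi et al. (2018) showed that noise can bias a normalized update uphill. Kim (2026) bounds the downhill steps of Adam on a linear slope. Kim and Fan (2026) let an uphill coordinate cancel the progress of the others, in a dimension that grows with $T$. Our construction shares this outer structure. The new components are two uphill mechanisms for AdamS, which together cover every $\beta_1$ in fixed dimension.

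## 2 The Setting and the Properties of AdamS

### 2.1 $(L_0,L_1)$ smoothness

Throughout, $\|\cdot\|$ is the Euclidean norm, $w_1$ is deterministic, and $\lesssim$ hides absolute constants.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, and $f(w_1)-\inf f\le\Delta$ for some $\Delta>0$. There are $L_0>0$ and $L_1\ge0$ such that, whenever $L_1\|w-w'\|\le1$,
$$\|\nabla f(w)-\nabla f(w')\|\le(L_0+L_1\|\nabla f(w)\|)\|w-w'\|.$$

For such pairs, integration along the segment gives
$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12(L_0+L_1\|\nabla f(w)\|)\|w'-w\|^2.\tag{1}$$

### 2.2 The algorithm

Starting from $m_0=0$, AdamS receives a stochastic gradient $g_t$ at $w_t$ and computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \nu_t=\beta_2m_{t-1}^{\odot2}+(1-\beta_2)g_t^{\odot2},$$
$$u_t=\frac{m_t}{\sqrt{\nu_t}+\epsilon},\qquad w_{t+1}=w_t-\eta u_t.$$
Operations are coordinate-wise, with $0/0=0$. As in the original analysis, there is no weight decay. We write
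$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad \rho=\max\{a,\sqrt b\},\qquad n=d\Big(\frac{\beta_1^2}{\beta_2}+\frac{a^2}{b}\Big).$$

### 2.3 The properties of the update

**Updates are bounded.** By Cauchy–Schwarz, $n\ge d$ and $m_{t,i}^2\le(n/d)\nu_{t,i}$. Hence
$$u_{t,i}^2\le n/d,\qquad \|u_t\|^2\le n.\tag{2}$$
If $a^2\le b\le1/2$, then $n\le3d$ and $\rho=\sqrt b$. The recommended pair $(\beta_1,\beta_2)=(0.9,0.95)$ lies in this range.

**Noise acts as a brake.** Since $\nu_{t,i}\ge bg_{t,i}^2$,
$$|g_{t,i}|\ge\tfrac12\quad\Longrightarrow\quad|u_{t,i}|\le2|m_{t,i}|/\sqrt b.\tag{3}$$
This effect disappears as soon as the noise stops. Noise can therefore slow downhill motion while leaving uphill motion fast, which is the source of our lower bound.

## 3 Convergence of AdamS

Let $\mathbb E_t$ denote expectation conditional on the history before $g_t$ is drawn.

**Assumption 3.1 (Finite $p$-th moment).** For some $p\in(1,2]$ and $\sigma>0$, we have $\mathbb E_tg_t=\nabla f(w_t)$ and $\mathbb E_t\|g_t-\nabla f(w_t)\|^p\le\sigma^p$.

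Sub-Gaussian noise satisfies this with $p=2$. We write $q=(p-1)/p$.

**Theorem 3.2.** Suppose Assumptions 2.1 and 3.1 hold, and let $\beta_1\in[1/2,1)$, $\beta_2\in(0,1)$ and $\epsilon\ge0$. Take any positive $\lambda$, $L$ and $\eta$ with
$$\lambda\ge\epsilon,\qquad L\ge L_0+L_1(n\lambda+\rho\sigma),\qquad \eta\le\frac{a\lambda}{100L}.$$
For $T\ge1$, put
$$Q=\frac{\Delta}{\eta T}+n(\lambda-\epsilon)+n^{1-p/2}\lambda^{1-p}a^{p-1}\sigma^p.$$
Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|\le110\,Q+21\sqrt{Q(\lambda+\rho\sigma)},$$
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_1\le110\,Q+21\sqrt{Q(d\lambda+\sqrt d\,\rho\sigma)}.$$

*Proof.* See Appendix A. ∎

The parameter $\lambda$ plays the role of a regularizer in the analysis only, which is what permits $\epsilon=0$.

For $p=2$ and $\lambda=\epsilon>0$, we have $Q=\Delta/(\eta T)+a\sigma^2/\epsilon$, and the step-size condition reads $(1-\beta_1)/\eta\ge100L/\epsilon$. Taking $\eta,a=\Theta(T^{-1/2})$ and $b=\Theta(1/T)$ recovers the original conclusion under finite variance and without logarithms. Tuning $\lambda$ gives more.

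**Corollary 3.3.** Suppose Assumptions 2.1 and 3.1 hold, $b\le1/2$, and $L\ge2L_0+L_1(3d\epsilon+\sigma\sqrt b)$. Set
$$R=\Big(\frac{L\Delta}{T}\Big)^{\frac{p-1}{3p-2}}\sigma^{\frac p{3p-2}},\qquad a=\Big(\frac R\sigma\Big)^{1/q},\qquad \eta=\frac{a\max\{\epsilon,R/\sqrt d\}}{100L}.$$
Let $T$ be large enough that $a\le\min\{1/2,\sqrt b\}$ and $3L_1\sqrt d\,R\le L_0$.

(i) If $p=2$ or $\epsilon\le R/\sqrt d$, then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_1\lesssim\sqrt d\,R\,\sqrt{1+\frac{\sigma\sqrt{1-\beta_2}}{R+\sqrt d\,\epsilon}}.$$

(ii) If $p=2$ and $\epsilon\ge R$, then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|\lesssim\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}\sqrt{1+\frac{\sigma\sqrt{1-\beta_2}}{\epsilon}}.$$

Part (i) gives the optimal exponent for every $p$, including at $\epsilon=0$, throughout the window
$$(R/\sigma)^{2/q}\le1-\beta_2\le(R/\sigma)^2.$$
For $p=2$, this window runs from order $T^{-1}$ to order $T^{-1/2}$.

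Within the window, for large $T$, we may take $L=3L_0$ and $\epsilon=R$ in part (ii). The bound is then an absolute constant times $(L_0\Delta\sigma^2/T)^{1/4}$, matching Arjevani et al. (2023) in all four parameters. The quantities $d$ and $L_1$ affect only how large $T$ must be.

Fixed values of $(\beta_1,\beta_2)$ also give the optimal exponent when the batch is large.

**Corollary 3.4.** Suppose Assumption 2.1 holds. Fix $\beta_1\in[1/2,1)$, $\beta_2\in(0,1)$, $\delta>0$ and $0\le\epsilon\le\delta/\sqrt d$. Let each $g_t$ average $\lceil(2\sigma/\delta)^{1/q}\rceil$ conditionally independent samples satisfying Assumption 3.1. For a suitable $\eta$ and $T=\lceil(L_0+L_1\sqrt d\,\delta)\Delta/\delta^2\rceil$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_1=O(\sqrt d\,\delta),$$
where the constant depends only on $\beta_1$ and $\beta_2$.

## 4 Worst-Case Performance of AdamS

We now show that the square-root factors in Corollary 3.3 are necessary. Define
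$$R_T=T^{-\frac{p-1}{3p-2}},\qquad \kappa=\frac{\sqrt{1-\beta_2}}{\epsilon+R_T}.$$

**Theorem 4.1.** There are absolute constants $c>0$ and $C\ge5$ with the following property. Let $p\in(1,2]$, $T\ge1$, $\beta_2\in[1/2,1)$ and $\epsilon\ge0$ satisfy $\kappa\ge C$. For every $\beta_1\in[0,1)$ and $0<\eta\le1-\beta_1$, there are an objective $f:\mathbb R^4\to\mathbb R$ and an oracle, satisfying Assumptions 2.1 and 3.1 with $L_0=\Delta=\sigma=C$ and $L_1=0$, such that
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(w_t)\|\ge cR_T\sqrt\kappa\Big)\ge\frac12.$$
The law of the oracle's answer depends only on the query point. If $p=2$, the noise is bounded by $C$.

*Proof.* See Appendix B. ∎

**The exact rate.** Suppose $\kappa\ge C$, and either $p=2$ or $\epsilon\le R_T$. On the class in Theorem 4.1, use the tuning of Corollary 3.3 with $L=2C$. It has $CR_T\le R\le2CR_T$, $a\le2R_T\le\min\{1/2,\sqrt b\}$ and $\eta\le a$, so part (i) applies. The two bounds give
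$$\inf_{\beta_1,\ \eta\le1-\beta_1}\ \sup_{f,\ \text{oracle}}\ \mathbb E\min_{t\le T}\|\nabla f(w_t)\|=\Theta\big(R_T\sqrt\kappa\big).$$

**Fixed $\beta_2$.** For $p=2$, the hard instances satisfy the original sub-Gaussian assumption. So under the original assumptions, AdamS with $\beta_2=0.95$ and $\epsilon=0$ has exact rate $T^{-1/8}$. With one sample per step, it needs order $\delta^{-8}$ samples to reach accuracy $\delta$, whatever the value of $\beta_1$. With mini-batches, $O(\delta^{-4})$ samples suffice by Corollary 3.4. For normalized SGD, by contrast, momentum can replace large batches (Cutkosky and Mehta, 2020).

## 5 Discussion and Conclusion

Light tails, logarithmic factors and a positive regularizer can all be removed from the guarantee for AdamS. A restriction on $\beta_2$ is necessary, but it is much weaker than $1-\beta_2=\tilde\Theta(1/T)$. In the regimes above, the optimal rate survives as long as the noise term $\sigma\sqrt{1-\beta_2}$ in the denominator is at most of the order of $\epsilon$ plus the target accuracy. Large batches shrink this term, which supports the suggestion of Zhang, Wang and Chen that AdamS suits large-batch training.

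## Limitations

Our hyperparameters are constant over a run, and their tuning uses the horizon and the problem parameters. The lower bound assumes $\eta\le1-\beta_1$, a condition of the same form as in the original theorem. Its oracle is not continuous in the query point.

For $p<2$ and $\epsilon\gg R_T$, Theorem 3.2 applies but we do not claim that it is sharp. For bounded $\kappa$, optimality refers to the known lower bounds in unrestricted dimension. We report no experiments.

## A Proof of Theorem 3.2

We use the vector von Bahr–Esseen inequality (see Hübler et al., 2025): martingale differences $Z_s\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_sZ_s\Big\|^p\le2\sum_s\mathbb E\|Z_s\|^p,\qquad 1<p\le2.\tag{4}$$

For a process $Z_t$, write $\overline Z=T^{-1}\sum_{t=1}^T\mathbb EZ_t$. Define
$$G_t=\nabla f(w_t),\qquad \xi_t=g_t-G_t,\qquad e_t=m_t-G_t,\qquad D_t=\sqrt{\nu_t}+\epsilon,$$
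$$P_t=\langle m_t,u_t\rangle=\sum_iD_{t,i}u_{t,i}^2,\qquad W=\overline P+n(\lambda-\epsilon),\qquad Y_t=(\|G_t\|-n\lambda-\rho\sigma)_+.$$
With $\gamma=1/100$, the hypotheses give
$$L_0+L_1\|G_t\|\le L+L_1Y_t,\qquad \eta L\le\gamma a\lambda,\qquad \eta L_1n\le\gamma a.\tag{5}$$

By (2) and (5), Assumption 2.1 applies to consecutive iterates. Up to time $T$, the iterates and their true gradients are deterministically bounded, and $P_t\le\sqrt n\|m_t\|$. Thus $W$ and $\overline Y$ are finite. Since $P_t\ge\epsilon\|u_t\|^2$, inequality (2) also gives
$$\lambda\,\overline{\|u\|^2}\le W.\tag{6}$$

### A.1 Useful Lemmas

The first lemma controls the gradient by $P_t$ and the momentum error.

**Lemma A.1.** For every $t$,
$$\|G_t\|\le5P_t+2\|e_t\|+2\sqrt{P_t(\lambda+3\rho\|\xi_t\|)},$$
$$\|G_t\|_1\le5P_t+2\|e_t\|_1+2\sqrt{P_t(d\lambda+3\rho\|\xi_t\|_1)}.$$

*Proof.* Since $\beta_1\ge1/2$, we have $|m_{t-1,i}|\le2|m_{t,i}|+2a|g_{t,i}|$. Using $g_t=m_t-e_t+\xi_t$ and $\rho\le1$,
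$$D_{t,i}\le\lambda+2|m_{t,i}|+3\rho|g_{t,i}|\le\lambda+5(|m_{t,i}|+|e_{t,i}|)+3\rho|\xi_{t,i}|.$$
Put $Z=\|m_t\|+\|e_t\|\ge\|G_t\|$ and $x=\lambda+3\rho\|\xi_t\|$. Then $\|m_t\|^2\le P_t\|D_t\|_\infty\le P_t(5Z+x)$, so
$$Z\le\|e_t\|+\sqrt{5P_tZ}+\sqrt{P_tx}\le\|e_t\|+\tfrac52P_t+\tfrac12Z+\sqrt{P_tx}.$$
This proves the first claim. The second follows in the same way from $\|m_t\|_1^2\le P_t\|D_t\|_1$. ∎

The momentum error may have infinite variance. We split it into a part with a small second moment and a part with a small first moment.

**Lemma A.2.** There are $A_t,B_t\ge0$ with $\|e_t\|\le A_t+B_t$ and
$$\overline{A^2}\le\lambda(6Q+3\gamma^2W),\qquad \sqrt n\,\overline B\le2Q+\gamma\overline Y.$$

*Proof.* Unrolling the momentum recursion gives
$$e_t=N_t-\beta_1^tG_1-\sum_{s<t}\beta_1^{t-s}(G_{s+1}-G_s),\qquad N_t=a\sum_{s\le t}\beta_1^{t-s}\xi_s.$$

To bound $G_1$, apply (1) to a step of length $\tau=\min\{\sqrt{\Delta/L_0},1/L_1\}$ along $-G_1$. This gives $\tau\|G_1\|\le2\Delta+L_0\tau^2\le3\Delta$, and hence $\|G_1\|\le3\sqrt{L_0\Delta}+3L_1\Delta$. Also, by (2) and (5),
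$$\|G_{s+1}-G_s\|\le\eta L\|u_s\|+\eta L_1\sqrt n\,Y_s.$$
We may therefore take
$$A_t=\|N_t\|\mathbf 1\{\|N_t\|\le\lambda\sqrt n\}+3\beta_1^t\sqrt{L_0\Delta}+\eta L\sum_{s<t}\beta_1^{t-s}\|u_s\|,$$
$$B_t=\|N_t\|\mathbf 1\{\|N_t\|>\lambda\sqrt n\}+3\beta_1^tL_1\Delta+\eta L_1\sqrt n\sum_{s<t}\beta_1^{t-s}Y_s.$$

Let $S=n^{1-p/2}\lambda^{1-p}a^{p-1}\sigma^p$. By (4), $\mathbb E\|N_t\|^p\le2a^{p-1}\sigma^p$. So the first term of $A_t$ has second moment at most $2\lambda S$, and the first term of $B_t$ has mean at most $2S/\sqrt n$. Summing the geometric weights, with Cauchy–Schwarz for the last term of $A_t$, yields
$$\overline{A^2}\le6\lambda S+\frac{27L_0\Delta}{aT}+3\Big(\frac{\eta L}{a}\Big)^2\overline{\|u\|^2},\qquad \sqrt n\,\overline B\le2S+\frac{3\sqrt nL_1\Delta}{aT}+\frac{\eta L_1n}{a}\overline Y.$$
By (5), $L_0/a\le\gamma\lambda/\eta$ and $\sqrt nL_1/a\le\gamma/\eta$. Both claims now follow from (5), (6) and $S+\Delta/(\eta T)\le Q$. ∎

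The next lemma controls large gradients and takes the place of a stopping-time argument.

**Lemma A.3.** $\overline Y\le12W+17Q$.

*Proof.* Insert $2\sqrt{P_tx}\le6P_t+x/6$ and $2A_t\le\lambda/2+2A_t^2/\lambda$ into Lemma A.1, and apply $\mathbb E_t$. Since $G_t$ is determined by the past and $\mathbb E_t\|\xi_t\|\le\sigma$,
$$\|G_t\|\le\mathbb E_t\big[11P_t+2A_t^2/\lambda+2B_t\big]+\tfrac23\lambda+\tfrac12\rho\sigma.$$
Thus $Y_t$ is at most the conditional expectation on the right. Averaging and using Lemma A.2,
$$\overline Y\le(11+6\gamma^2)W+16Q+2\gamma\overline Y.$$
Rearranging proves the claim. ∎

### A.2 Proof of the full theorem

Sum (1) over the steps, using $\langle G_t,u_t\rangle\ge P_t-(A_t+B_t)\|u_t\|$, (2) and (5). This gives
$$\overline P\le\frac\Delta{\eta T}+\overline{A\|u\|}+\sqrt n\,\overline B+\frac{\gamma\lambda}2\overline{\|u\|^2}+\frac\gamma2\overline Y.$$
By Young's inequality and (6), $\overline{A\|u\|}\le W/4+\overline{A^2}/\lambda$. Add $n(\lambda-\epsilon)$ to both sides, and apply Lemma A.2 and then Lemma A.3:
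$$W\le9Q+\Big(\frac14+3\gamma^2+\frac\gamma2\Big)W+\frac{3\gamma}2\overline Y\le10Q+\frac W2.$$
Hence $\overline P\le W\le20Q$. The same two lemmas give $\overline Y\le257Q$, $\overline{A^2}\le7\lambda Q$ and $\sqrt n\,\overline B\le5Q$.

Averaging Lemma A.1 and applying Cauchy–Schwarz,
$$\overline{\|G\|}\le110Q+2\sqrt{7\lambda Q}+2\sqrt{20Q(\lambda+3\rho\sigma)}.$$
Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ and $d\le n$, we likewise have
$$\overline{\|G\|_1}\le110Q+2\sqrt{7d\lambda Q}+2\sqrt{20Q(d\lambda+3\sqrt d\,\rho\sigma)}.$$
The theorem follows because $2\sqrt7+2\sqrt{60}<21$. ∎

### A.3 Proofs of the corollaries

*Corollary 3.3.* Here $n\le3d$ and $\rho=\sqrt b$. Take $\lambda=\max\{\epsilon,R/\sqrt d\}$. Then $n\lambda\le3d\epsilon+3\sqrt dR$, so Theorem 3.2 applies. We have $aT=L\Delta/R^2$ and $a^{p-1}\sigma^p=R^p$.

The first term of $Q$ equals $100R^2/\lambda$. The second vanishes unless $\lambda=R/\sqrt d$, so it is at most $3R^2/\lambda$. The third equals $(R^2/\lambda)(\lambda\sqrt n/R)^{2-p}$, which is at most $2R^2/\lambda$ if $p=2$ or $\lambda=R/\sqrt d$. Thus $Q\le105R^2/\lambda$, and substitution gives both parts. ∎

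*Corollary 3.4.* By (4), the batch average satisfies Assumption 3.1 with $\delta$ in place of $\sigma$. Apply Theorem 3.2 with $\lambda=\delta/\sqrt d$, the smallest permitted $L$ and the largest permitted $\eta$. Then $n=O(d)$, $L=O(L_0+L_1\sqrt d\,\delta)$, and each term of $Q$ is $O(\sqrt d\,\delta)$. ∎

## B Proof of Theorem 4.1

One coordinate will descend slowly along a constant slope. Other coordinates will move uphill fast enough to cancel its progress. The uphill motion is driven by noise in the momentum when $a$ is large, and by the lag of the momentum when $a$ is small.

Throughout, $0<\eta\le a$, $b\le1/2$, and $O(\cdot)$ hides absolute constants. We first allow oracles to depend on the history, and remove this dependence at the end. Call an oracle *admissible* if:

- it is unbiased and has finitely many possible answers at each step;
- its noise has conditional $L^p$ norm at most $2$, and is bounded by $2$ when $p=2$;
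- its possible answers at step $1$ have distinct sign patterns.

### B.1 Useful Lemmas

**Lemma B.1.** Let $M_t$ be a martingale with $M_0=0$ and $\mathbb E(M_t-M_{t-1})^2\le v$. For $x,y>0$, with probability at least $1-v/(xy)$, we have $|M_t|\le x+yt$ for all $t$.

*Proof.* For positive nonincreasing $c_t$, the Hájek–Rényi–Chow inequality (Chow, 1960) states that $\mathbb P(\exists t:c_t|M_t|\ge1)\le\sum_tc_t^2\,\mathbb E(M_t-M_{t-1})^2$. Take $c_t=1/(x+yt)$. ∎

The next lemma supplies both the slow descent and the first uphill mechanism.

**Lemma B.2.** Let $\mu>0$ and $60(\mu+\epsilon)\le\sqrt b$. Run AdamS on the scalar function $x\mapsto\mu x$.

(i) There is an admissible oracle, with two possible answers at each step, such that with probability at least $0.9$,
$$\mu(x_{t+1}-x_1)\ge-\frac{6\eta\mu^2t}{\sqrt b}-O(1)\quad\text{for all }t.$$

(ii) Let $c_1=(120\cdot61^3)^{-1}$. If $\mu\le c_1a^q$, there is an admissible oracle such that with probability at least $0.7$,
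$$\mu(x_{t+1}-x_1)\ge\frac{\eta\mu^2t}{10(\mu+\epsilon)}-O(1)\quad\text{for all }t.$$

*Proof.* **The oracle.** Put $J=\max\{1,\mu/a\}$ in part (ii) when $p<2$, and $J=1$ otherwise. Write $X_t=m_t+\mu$ and $g_t=\zeta_t-\mu$. Then $X_0=\mu$ and $X_t=\beta_1X_{t-1}+a\zeta_t$. Let $r_t=\min\{1,\beta_1X_{t-1}/a\}$. Draw $\zeta_t$ with conditional mean $2\mu$, as follows.

- If $r_t=1$, $t\ge2$ and $J>1$, then $\zeta_t\in\{-1,1,J\}$, and the value $J$ has probability $J^{-p}/4$. This law exists because $|2\mu-J^{1-p}/4|\le1/4$.
- Otherwise $\zeta_t\in\{-r_t,1\}$, and the value $1$ has probability $(r_t+2\mu)/(1+r_t)$.

Since $\mathbb E_t|\zeta_t|^p\le5/4$, the oracle is admissible. By induction, $X_t\ge0$ and $\mathbb EX_t\le2\mu$, so $\mathbb Er_t\le2\mu/a$. Both laws satisfy $\mathbb E_t\zeta_t^2\le2r_t+2\mu+\mu/a$. Therefore
$$\mathbb E\zeta_t^2\le7\mu/a.\tag{7}$$

**Downhill steps are short.** Summing the recursion gives $\sum_{s=0}^tX_s\le\mu/a+\sum_{s=1}^t\zeta_s$. By (7) and Lemma B.1 with $(x,y)=(70/a,\mu)$, with probability at least $0.9$,
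$$\sum_{s=0}^tX_s\le3\mu t+71/a\quad\text{for all }t.\tag{8}$$
If $u_s>0$, then $X_s>0$, which forces $|\zeta_s|\ge1$ and hence $|g_s|\ge1/2$. By (3), $u_s\le2X_s/\sqrt b$. On the event (8), using $\eta\le a$ and $\mu\le\sqrt b$,
$$\eta\mu\sum_{s\le t}(u_s)_+\le\frac{6\eta\mu^2t}{\sqrt b}+O(1).\tag{9}$$
This proves (i).

**The process $X_t$ is usually near zero.** Call step $s$

- *low* if $r_s<1$;
- *high* if $X_{s-1}>30\mu$;
- *middle* if $s\ge2$ and it is neither low nor high.

By (8), at most $t/10+3/(a\mu)$ of the first $t$ steps are high.

To count middle steps, use $V(x)=\mu x/(\mu+x)$. On $[0,\infty)$ this function is nonnegative, increasing, concave and $1$-Lipschitz. On $[0,60\mu]$ it satisfies $V''\le-2/(61^3\mu)$. At a middle step we have $a\le\beta_1X_{s-1}\le30\mu$, so $aJ\le30\mu$. Also $\zeta_s=J$ with probability at least $J^{-p}/4$. Expanding $V$ around $\beta_1X_{s-1}$ gives, at every step,
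$$\mathbb E_sV(X_s)\le V(X_{s-1})+2a\mu-\frac{a^2J^{2-p}}{4\cdot61^3\mu}\mathbf 1\{s\text{ is middle}\}.$$
Since $J^{2-p}\ge(\mu/a)^{2-p}$, the last coefficient is at least $a\mu(a^q/\mu)^p/(4\cdot61^3)\ge30a\mu$.

The martingale differences $V(X_s)-\mathbb E_sV(X_s)$ have second moment at most $a^2\mathbb E\zeta_s^2\le7a\mu$. Apply Lemma B.1 with $(x,y)=(70,a\mu)$, and sum over $s$. Outside an event of probability $0.1$, for all $t$, at most $t/10+3/(a\mu)$ of the first $t$ steps are middle. Thus at least $0.8t-7/(a\mu)$ are low.

**Uphill steps are frequent.** At a low step, $X_s=0$ with conditional probability $(1-2\mu)/(1+r_s)\ge0.4$. If $X_{s-1}=0$, this probability is at least $0.8$. Apply Lemma B.1 with $v=1$ and $(x,y)=(1000,0.02)$ to each of the two compensated counts below. Outside a further event of probability $0.1$, for all $t$,
$$\#\{s\le t:X_s=0\}\ge0.3t-O\Big(\frac1{a\mu}\Big),\qquad \#\{s\le t:X_{s-1}=X_s=0\}\ge\frac t5-O\Big(\frac1{a\mu}\Big).$$
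At a step of the second kind, $m_{s-1}=m_s=g_s=-\mu$, so $u_s=-\mu/(\mu+\epsilon)$. These steps raise the objective by at least $\eta\mu^2t/(5(\mu+\epsilon))-O(1)$. Subtracting (9) and using $6/\sqrt b\le1/(10(\mu+\epsilon))$ proves (ii). ∎

The second mechanism holds the iterate on a local downhill slope while momentum accumulates, and then releases it.

**Lemma B.3.** Let $c_2=10^{-11}$, and suppose
$$\epsilon\le\mu,\qquad \sqrt a\le c_2\mu,\qquad \mu\le c_2\sqrt b,\qquad \mu\le\eta/a.$$
There are a function $H:\mathbb R^2\to\mathbb R$, with $H(0)=0$, $\|\nabla H\|\le1$ and $\|\nabla^2H\|=O(1)$, and an admissible oracle, such that AdamS started at $0$ satisfies, with probability at least $0.9$,
$$H(w_{t+1})\ge\eta\mu t/5000-O(1)\quad\text{for all }t.$$

*Proof.* **The objective.** Put $\theta=10^{-7}$, $\ell=\theta\eta/a$, $\varphi=(y+z)/\ell$, and
$$H(y,z)=\mu(z-4y)+3\mu\ell\sin\varphi.$$
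Then $\|\nabla^2H\|\le6\mu/\ell\le6/\theta$, and
$$\partial_yH=\mu(3\cos\varphi-4)\in[-7\mu,-\mu],\qquad \partial_zH=\mu(1+3\cos\varphi)\in[-2\mu,4\mu].$$

**The oracle.** A *free* coordinate receives its exact partial derivative. A *braked* coordinate receives its partial derivative plus an independent uniform sign. Let $k=\lceil2/a\rceil$ and $k'=\lfloor1/(20a)\rfloor\ge1/(25a)$. Divide time into rounds of $2k+k'\le5/a$ steps, each with three phases.

1. For $k$ steps, $z$ is braked. The coordinate $y$ is free until $\varphi$ first lies within $0.1$ of $\pi+2\pi\mathbb Z$, and is braked afterwards.
2. For $k$ steps, both coordinates are braked.
3. For $k'$ steps, $y$ is braked and $z$ is free.

This oracle is admissible. Since $a\le c_2^4b$, inequality (2) shows that each coordinate moves by at most $2\eta$ per step. So any round, or part of a round, lowers $z-4y$ by at most $50\eta/a$.

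Write $m_t=h_t+N_t$, where $h_t=a\sum_{s\le t}\beta_1^{t-s}\nabla H(w_s)$ and $N_t=a\sum_{s\le t}\beta_1^{t-s}\xi_s$. Call a round *good* if it is not the first, and $\|N_t\|\le\mu/8$ at all its steps and at the preceding step.

**Good rounds climb.** In a good round, both momentum coordinates have magnitude at most $8\mu$. By (3), a braked coordinate moves by at most $\omega\eta$ per step, where $\omega=16c_2$. A free coordinate has denominator at most $9\mu$. It therefore increases by at least $\eta/18$ whenever its momentum is at most $-\mu/2$. This condition always holds for $y$, because $h_{t,y}\le-(1-e^{-2})\mu$ after the first round.

In phase 1, each free step increases $\varphi$ by at least $\eta/(20\ell)$ and by at most $3\eta/\ell\le0.1$. The target set is therefore reached within $40\pi\ell/\eta+1\le130\theta/a\le k$ steps. During these steps $y$ increases by at most $260\ell$.

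From then until the end of phase 2, $\varphi$ moves by at most $10\omega/\theta\le0.1$. Thus $\partial_zH\le-1.9\mu$ throughout phase 2. Since $\beta_1^k\le e^{-2}$, at the end of that phase
$$h_{t,z}\le4\mu\beta_1^k-1.9\mu(1-\beta_1^k)\le-\mu.$$

In phase 3, $h_{t,z}$ rises by at most $6a\mu$ per step, so it stays at most $-0.7\mu$. Hence $m_{t,z}\le-\mu/2$, and $z$ increases by at least $k'\eta/18\ge\eta/(450a)$.

Accounting also for all braked steps, a good round raises $z-4y$ by at least
$$\frac\eta a\Big(\frac1{450}-1040\theta-25\omega\Big)\ge\frac{\eta}{500a}.$$

**Most rounds are good.** For round $j$, let $U_j=\max_t\|a\sum_s\beta_1^{t-s}\xi_s\|$, where $s\le t$ both range over that round. By summation by parts, $U_j$ is at most $2a$ times the largest norm of a partial sum of the round's noise. Doob's $L^2$ inequality then gives $\mathbb E[U_j^2\mid\text{earlier rounds}]\le160a$. In particular, the conditional mean of $U_j$ is at most $13\sqrt a$. By Lemma B.1 with $x=y=40\sqrt a$, with probability at least $0.9$,
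$$\sum_{j\le i}U_j\le93\sqrt a\,i\quad\text{for all }i\ge1.$$

Let $K_j$ be the norm of $N$ just before round $j$. Then $K_1=0$ and $K_{j+1}\le K_j/2+U_j$, so $\sum_{j\le i}(K_j+U_j)\le279\sqrt a\,i$. Every round $j\ge2$ that is not good has $K_j+U_j>\mu/8$. Hence at most $1+2300c_2i$ of the first $i$ rounds are not good.

After $i$ rounds, $z-4y$ is therefore at least $(\eta/a)(i/1000-51)$. The first $t$ steps contain at least $at/5-1$ complete rounds. The unfinished round and the sine term cost $O(\mu\eta/a)=O(1)$ in $H$. This proves the lemma. ∎

### B.2 Proof of the full theorem

**Step 1: cancelling the progress.** Put $\lambda=\epsilon+R_T$ and $\delta=cR_T\sqrt\kappa$. Since $\delta\le c\sqrt{b/\kappa}$ and $\lambda=\sqrt b/\kappa$, we have $60(\delta+\lambda)\le\sqrt b$ when $c$ is small and $C$ is large.

Start AdamS at the origin on
$$F(x,y,z)=\delta x+H(y,z),$$
using the oracle of Lemma B.2(i) for $x$. With probability at least $0.9$,
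$$\delta x_{t+1}\ge-6c^2\eta R_T^2t/\lambda-O(1)\quad\text{for all }t.\tag{10}$$
Choose $H$, and an independent oracle for it, according to three cases. Unused coordinates receive zero gradients.

*Case 1: $a\ge R_T^{1/q}$.* Take $H=\mu y$ with $\mu=c_1R_T$, and use Lemma B.2(ii). The gain is at least $c_1^2\eta R_T^2t/(10\lambda)-O(1)$.

*Case 2: $a<R_T^{1/q}$ and $\eta<a\lambda/c_2$.* Take $H=0$. Since $R_T^{2+1/q}T=1$, the right side of (10) is at least $-O(1)$ for $t\le T$.

*Case 3: $a<R_T^{1/q}$ and $\eta\ge a\lambda/c_2$.* Use Lemma B.3 with $\mu=\lambda/c_2$. Its hypotheses hold because $\sqrt a\le R_T\le\lambda$ and we may take $C\ge c_2^{-2}$. Since $\mu\ge R_T^2/\lambda$, the gain is at least $\eta R_T^2t/(5000\lambda)-O(1)$.

Choose $c$ small enough that the gains in Cases 1 and 3 cover the term linear in $t$ in (10). In every case there is an absolute constant $C_0$ such that, with probability at least $0.6$,
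$$F(w_t)\ge-C_0\quad\text{for all }t\le T.\tag{11}$$

**Step 2: bounding the objective below.** Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,(r+C_0+1)_+\}$. Set
$$f(x,y,z,v)=\psi(F(x,y,z)).$$
Then $f(0)-\inf f\le C_0+1$. The gradient of $f$ is $O(1)$-Lipschitz, because $\|\nabla F\|\le2$ and $\|\nabla^2F\|=O(1)$. Wherever $F\ge-C_0$, we have $\nabla f=(\nabla F,0)$, and hence $\|\nabla f\|\ge\delta$.

**Step 3: removing the dependence on history.** We record the history in the coordinate $v$. The possible histories of Step 1 up to time $T$ form a finite tree, in which each internal node has at least two children.

At a node whose children have probabilities $\pi_j$, choose distinct nonzero numbers $\chi_j\in[-1,1]$ with $\sum_j\pi_j\chi_j=0$. On outcome $j$, let the fourth coordinate of the stochastic gradient be $\tau\chi_j$. We choose $\tau\in(0,1]$ node by node, in order of depth. The aim is that distinct nodes have distinct iterates in $\mathbb R^4$, and that every node except the root has nonzero $v$-momentum.

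At the root take $\tau=1$. Its children have nonzero $v$-momentum and $v\ne0$. They differ from one another in $(x,y,z)$, because the first answers have distinct sign patterns.

At any later node, the $v$-momentum $m$ is nonzero. The update map
$$g\longmapsto\frac{\beta_1m+ag}{\sqrt{\beta_2m^2+bg^2}+\epsilon}$$
is then continuously differentiable with positive derivative near $g=0$. So, for all sufficiently small $\tau$ outside a finite set, the children's $v$-coordinates differ from one another and from those of all previously placed nodes. Excluding finitely many more values of $\tau$ makes their $v$-momenta nonzero. This completes the induction.

Now define the oracle for $f$. At the iterate of a node with $F\ge-C_0$, it uses that node's law. At every other point it returns $\nabla f$ exactly. This oracle is unbiased, and its law depends only on the query point. Its noise has $L^p$ norm at most $5$, and is bounded by $5$ when $p=2$.

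The first three coordinates of AdamS on $f$ follow the process of Step 1 for as long as $F\ge-C_0$. By (11), with probability at least $0.6$,
$$\min_{t\le T}\|\nabla f(w_t)\|\ge\delta=cR_T\sqrt\kappa.$$
Enlarging $C$ to dominate the smoothness, gap and noise constants finishes the proof. ∎
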